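# Stopping Hyperparameter Deception Can Take Exponentially Many Trials: A Threshold for Random Search with Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooper et al. (2021) call hyperparameter optimization *deceptive* when a demon with time budget $t$, choosing the seeds and the search distribution, can lead us to opposite conclusions. They defend random search with $O(\sqrt t)$ trials, but do not guarantee that anything is concluded. We ask what a defense costs when it must also be informative.

We study $d$ binary hyperparameters, where the better of two algorithms is given by a linear threshold function with polynomially bounded integer weights. Under every search distribution, the reasoner must name the winner on a fixed fraction, above one half, of the configurations. Allowable distributions are within Rényi divergence $\gamma$ of each other.

For each fixed finite Rényi order $\alpha\ge1$, we find a threshold at $\gamma=\Theta(1/d)$. Below it, $O(d(d+\log t))$ trials suffice. Above it, every such defense of random search needs $\Omega(\min\{t,2^{\Omega(d)}\})$ trials, and $\min\{O(t+d),2^{O(d)}\log t\}$ suffice. For order $\infty$, which Cooper et al. use, and fixed $\gamma\in(0,1]$, we prove a lower bound of $\Omega(\min\{t,\exp(\Omega(d^{1/3}))\})$ and give a defense with $\exp(O(\sqrt{d\log d}))\log t$ trials.

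## 1 Introduction

A study comparing two training algorithms, $\mathcal J$ and $\mathcal K$, runs a tiny fraction of the possible hyperparameter (HP) configurations. Its readers then apply the findings to configurations of their own. The study is useful only if its conclusions extend to experiments that nobody ran.

Those conclusions can depend on the *hyper-HPs*, such as the distribution from which random search samples. Cooper et al. [4] formalized this danger in their framework of epistemic hyperparameter optimization (EHPO). A reasoner is $t$-non-deceptive if no demon with budget $t$ can bring about belief in a statement and also bring about belief in its negation. Their defense requires agreement among $R$ groups of $K$ trials. When the allowable distributions are within Rényi-$\infty$ divergence $\gamma$, they show that $R\ge\sqrt{te^{\gamma K}/K}$ is enough.

The framework asks only for consistency, which one might hope is much cheaper than certainty about the truth. But a reasoner that never concludes anything is also consistent, and Cooper et al. leave the design of efficient defenses to each task. **Can a defense be informative and still cost much less than both the demon's budget and an exhaustive search?**

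For random search, we show that it cannot when divergence has any fixed finite order $\alpha\ge1$ and exceeds a constant times $1/d$. This holds even if trials are noiseless and a linear rule determines the winner. For order $\infty$ and constant $\gamma$, it cannot against any demon with a polynomial budget. Our contributions are as follows:

- We add a requirement of informativeness to EHPO (Section 3).
- We construct a demon that defeats every informative reasoner with too few trials. It needs a constant expected number of runs and reports every outcome in its chosen run faithfully (Section 4).
- We give defenses that locate the threshold up to a constant factor, and match the exponential order of the lower bound, for each fixed finite $\alpha\ge1$ (Section 5).

The table shows the bounds for the linear model of Section 3, omitting constant factors.

| Order | Divergence | Trials needed | Trials sufficient |
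|---|---|---|---|
| fixed $\alpha\in[1,\infty)$ | $\gamma\le c/d$ | | $d(d+\log t)$ |
| fixed $\alpha\in[1,\infty)$ | $\gamma\ge C\alpha/d$ | $\min\{t,2^{\Omega(d)}\}$ | $\min\{t+d,\ 2^{O(d)}\log t\}$ |
| $\infty$ | $\gamma\le c/\sqrt d$ | | $d(d+\log t)$ |
| $\infty$ | $0<\gamma\le1$ | $\min\{t,e^{\Omega((\gamma^2d)^{1/3})}\}$ | $\min\{t+d,\ e^{O(\sqrt{d\log d})}\log t\}$ |

We do not close the gap between the exponents $1/3$ and $1/2$ in the last row.

## 2 Preliminaries: Problem Intuition and Prior Work

**An example of a small change with a large effect.** Suppose $\mathcal J$ wins at $x\in\{-1,1\}^d$ when the score $\langle w,x\rangle/\sqrt d$ is positive. A lab samples almost uniformly, but rarely tries configurations whose score is near zero.

Choose a typical configuration $x$ and reflect $w$ across the hyperplane orthogonal to $x$. This reverses the score of $x$, while a typical other score moves by only about $1/\sqrt d$. A second lab that avoids the near-zero scores of the reflected vector therefore uses almost the same search distribution. The two linear rules also agree on almost everything that it samples. Its log looks like an honest study of the reflected rule, under which the winner at $x$ is reversed.

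**Consistency under one distribution.** Abstaining votes are a known way to stabilize predictions against resampling and reseeding [1, 7]. With shared randomness, pointwise replicability is possible at a cost nearly linear in the VC dimension [11]. These guarantees hold the sampling distribution fixed. Under a shift with bounded Rényi-2 divergence, average accuracy can still be obtained at polynomial cost [5]. Our lower bound concerns individual conclusions under such a shift.

**Targeted attacks.** The closest earlier lower bound is due to Blum et al. [2]. They show that halfspaces with a margin need $e^{\Omega(d)}$ samples against an attacker who inserts arbitrary correctly labeled points. We take from their work the idea of confusing a linear target with a reflected copy. Other work considers arbitrary replacement of part of the sample [9], or abstention under arbitrary insertions into a stream [3, 8].

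Our demon can do none of these things. It samples independently from a distribution that it declares, and that distribution must be close to the honest one in both directions. The main technical step is to make the divergence $O(1/d)$ while keeping the evidence against the reflected rule exponentially rare.

## 3 Informative EHPO

Let $X=\{-1,1\}^d$, with $d\ge2$. Let $\mathcal T_d$ consist of the functions $x\mapsto\operatorname{sign}\langle v,x\rangle$ with $v\in\mathbb Z^d$ and $\|v\|_\infty\le d^2$, where $\operatorname{sign}(0)=1$.

**Definition 1.** A *task* specifies a function $f\in\mathcal T_d$ and, for each $x$, the distribution of an outcome $y\in\{-1,1\}$ with $\mathbb P(y=f(x)\mid x)\ge2/3$. It is *noiseless* if $y=f(x)$ always. A *run* with search distribution $\nu$ draws $n$ independent configurations from $\nu$ and observes an independent outcome at each. It takes time $n$. Its *log* records $\nu$, the trials, and a fresh random seed.

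We read $f(x)=1$ as the proposition $p_x$: "$\mathcal J$ beats $\mathcal K$ at configuration $x$."

**Definition 2.** An *$n$-trial reasoner* is a measurable map from logs to *verdicts* $A:X\to\{-1,1,\bot\}$, where $\bot$ means no conclusion. It believes the propositional consequences of its verdicts. If shown anything other than one $n$-trial log, it believes only tautologies. It is *$\varepsilon$-informative* if, for every task and every $\nu$,
$$\mathbb P\big(A(x)=f(x)\big)\ge1-\varepsilon,$$
where the log comes from a run with $\nu$ and $x\sim\nu$ is fresh.

**The demon.** We follow the model used in the proof of Theorem 1 of [4]. The demon starts with no logs. It may make runs with adaptively chosen distributions from a family $\mathcal C$, and it may erase logs. Each run uses fresh randomness. We write $\Diamond_t\mathcal B\phi$ if some strategy with expected time at most $t$ ends, with probability one, with the reasoner believing $\phi$. The reasoner is *$t$-non-deceptive* if
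$$\neg\big(\Diamond_t\mathcal B\phi\wedge\Diamond_t\mathcal B\neg\phi\big)$$
holds for every propositional formula $\phi$ in the $p_x$.

We limit $\mathcal C$ using the Rényi divergence
$$D_\alpha(\nu\|\mu)=\frac1{\alpha-1}\ln\sum_x\nu(x)^\alpha\mu(x)^{1-\alpha}.$$
Its limit at $\alpha=1$ is the KL divergence, and its limit at $\alpha=\infty$ is $\ln\max_x\nu(x)/\mu(x)$. It is nondecreasing in $\alpha$ [12]. A family has *diameter at most $\gamma$* if $D_\alpha(\nu\|\mu)\le\gamma$ for all its ordered pairs.

**Definition 3.** The *cost of defense* $n^*=n^*(d,\alpha,\gamma,t)$ is the least $n\ge1$ for which one $n$-trial reasoner is $\varepsilon$-informative and is $t$-non-deceptive for every task and every family of diameter at most $\gamma$.

Throughout, $\varepsilon\in(0,1/2)$ is fixed and $t\ge2$. The positive constants $c$ and $C$, and the implicit constants in the proofs, depend only on $\varepsilon$.

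**Why every family?** The defense of [4] also works for every family of a given diameter. A reasoner that accepted just one preferred distribution would build the disputed choice into its own definition. Since our reasoner sees $\nu$, each lab may tailor its analysis to its own search distribution. We ask only that labs with nearby distributions do not contradict each other.

## 4 A Demon That Reflects the Search Distribution

**Theorem 1.** *The following bounds hold even if only noiseless tasks are allowed.*

*(a) If $1\le\alpha<\infty$ and $\gamma\ge C\alpha/d$, then*
$$n^*\ge c\min\{t,\ \exp(cd/\alpha^2)\}.$$

*(b) If $\alpha=\infty$ and $0<\gamma\le1$, then*
$$n^*\ge c\min\{t,\ \exp(c(\gamma^2d)^{1/3})\}.$$

We prove the argument common to both parts here. The divergence calculations are in Appendix A.

### 4.1 Building tasks and search distributions

Set
$$\rho=\frac{\min\{\varepsilon,\frac12-\varepsilon\}}{24},\qquad \beta=1-2\varepsilon-24\rho>0,$$
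and assume $d\ge3/\rho^2$. For $w\in\mathbb R^d$ and $x,z\in X$, define
$$u_z(w)=\frac{\langle w,z\rangle}{\sqrt d},\qquad r(x,z)=\frac{\langle x,z\rangle}d,\qquad w^x=w-\frac{2\langle w,x\rangle}d\,x.$$
The map $w\mapsto w^x$ is an orthogonal reflection, and
$$u_z(w^x)=u_z(w)-2u_x(w)r(x,z).\tag{1}$$
In particular, $u_x(w^x)=-u_x(w)$.

**Tasks.** Round each coordinate of $2\sqrt d\,w/\rho$ to a nearest integer to obtain $v$, and let $f_w(z)=\operatorname{sign}\langle v,z\rangle$. Since $\langle v,z\rangle$ is within $d/2$ of $(2d/\rho)u_z(w)$,
$$|u_z(w)|>\rho/4\quad\Longrightarrow\quad f_w(z)=\operatorname{sign}u_z(w).\tag{2}$$
If $\|w\|_2\le\sqrt d/\rho$, then $\|v\|_\infty\le2d/\rho^2+1/2\le d^2$, so $f_w\in\mathcal T_d$.

**Search distributions.** Let $U$ be uniform on a nonempty set $G\subseteq X$. Let $\psi:\mathbb R\to(0,1]$ be an even continuous function, which we call the *profile*. Suppose that, for some $\delta>0$:

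- **(P1)** $\psi(u)=1$ for $|u|\ge3\rho$, and $\psi(u)\le\delta$ for $|u|\le\rho$.
- **(P2)** $U\{z:|r(x,z)|>\rho^2/4\}\le\delta$ for every $x\in G$.

Define
$$Z_w=\mathbb E_{z\sim U}\,\psi(u_z(w)),\qquad \mu_w(z)=\frac{U(z)\,\psi(u_z(w))}{Z_w}.$$
For $x\in G$, call the pair $(w,x)$ *regular* if
$$\|w\|_2\le\sqrt d/\rho,\qquad \rho<|u_x(w)|\le1/\rho,\qquad Z_w\ge1/2.$$

### 4.2 Turning informativeness into deception

**Informally**, reflection pairs each question $(w,x)$ with a question $(w^x,x)$ that has the opposite answer. A reasoner that correctly answers more than half of all questions must answer both members of some pairs. This counting is in the spirit of the one-inclusion graph [10]. **Formally**, we have the following.

**Lemma 1.** *Assume (P1) and (P2), and let an $n$-trial reasoner be $\varepsilon$-informative on noiseless tasks. There are a vector $w$ with $f_w\in\mathcal T_d$ and a function $m:G\to[0,1]$ with $\mathbb E_Um\ge\beta$ such that, whenever $m(x)>0$:*

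1. *Both $(w,x)$ and $(w^x,x)$ are regular.*
2. *On the noiseless task $f_w$, a run with $\mu_w$ gives verdict $f_w(x)$ at $x$ with probability at least $m(x)$.*
3. *On the same task, a run with $\mu_{w^x}$ gives verdict $-f_w(x)$ at $x$ with probability at least $m(x)-4n\delta$.*

*Proof.* Draw $w\sim N(0,I_d)$ and $x\sim U$ independently. Each $u_z(w)$ is standard normal, so (P1) gives $\mathbb E(1-Z_w)\le3\rho$. By Markov's inequality and the bound on the normal density,
$$\mathbb P\big((w,x)\text{ is not regular}\big)\le\rho^2+(\rho+\rho^2)+6\rho\le9\rho.$$

Let $q_0(w,x)$ be the probability that a run with $\mu_w$ on the noiseless task $f_w$ gives verdict $f_w(x)$ at $x$. If $\|w\|_2>\sqrt d/\rho$, set $q_0=1$ instead. Since $\psi\le1$, informativeness gives, for every $w$,
$$\mathbb E_{x\sim U}\,q_0(w,x)\ge Z_w\,\mathbb E_{x\sim\mu_w}q_0(w,x)\ge1-\varepsilon-(1-Z_w).$$
Let $q=q_0$ on regular pairs and $q=0$ elsewhere. Then $\mathbb Eq\ge1-\varepsilon-12\rho$.

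For fixed $x$, the vector $w^x$ has the same law as $w$. Since $\min\{a,b\}\ge a+b-1$ on $[0,1]^2$,
$$\mathbb E\min\{q(w,x),q(w^x,x)\}\ge2(1-\varepsilon-12\rho)-1=\beta.$$
Fix a $w$ for which the average of this minimum over $x$ is at least $\beta$, and call the minimum $m(x)$. Claims 1 and 2 follow, as does $f_w\in\mathcal T_d$.

For claim 3, regularity and (2) give $f_{w^x}(x)=-f_w(x)$. Consider any $z$ with $|r(x,z)|\le\rho^2/4$ and $|u_z(w^x)|>\rho$. By (1), its two scores differ by at most $\rho/2$, so (2) gives $f_w(z)=f_{w^x}(z)$. By (P1) and (P2), the remaining points have $\mu_{w^x}$-mass at most $2\delta/Z_{w^x}\le4\delta$.

Now couple two runs with $\mu_{w^x}$, one on each task, using the same configurations and seed. Their logs, including the declared distribution, are identical except with probability at most $4n\delta$. On task $f_{w^x}$, the verdict at $x$ is $-f_w(x)$ with probability $q(w^x,x)\ge m(x)$. This proves claim 3. ∎

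**Corollary 1.** *Suppose also that $D_\alpha(\mu_{w^x}\|\mu_w)\le\gamma$ whenever $(w,x)$ and $(w^x,x)$ are regular. Then $n^*>\frac\beta8\min\{t,1/\delta\}$.*

*Proof.* Take an informative reasoner with $n\le\frac\beta8\min\{t,1/\delta\}$, and choose $x$ with $m(x)\ge\beta$ in Lemma 1. The family $\{\mu_w,\mu_{w^x}\}$ has diameter at most $\gamma$, because $(w^x)^x=w$. Each of the two verdicts at $x$ can be obtained with probability at least $\beta/2$ per run. Repeating runs and erasing failures takes expected time at most $2n/\beta\le t$. Thus both $\Diamond_t\mathcal Bp_x$ and $\Diamond_t\mathcal B\neg p_x$ hold. ∎

### 4.3 Choosing the profile

For part (a), the profile must fall from $1$ to $e^{-\Omega(d)}$ over an interval of constant length. Yet shifting scores by about $1/\sqrt d$ may cost only $O(1/d)$ in divergence.

We let it fall in two stages. First it decreases quadratically to a height of order $1/d$, which is gentle enough to contribute $O(1/d)$. Then it falls like a Gaussian of width of order $1/\sqrt d$. Likelihood ratios can be large in this second stage, but its weights are already small enough to absorb them.

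For part (b), every likelihood ratio must be bounded. We take $G$ to be a set of nearly orthogonal configurations. Reflection then moves every score only slightly, except that of $x$. The weight of $x$ does not change because $\psi$ is even.

**How widespread is the deception?** In part (a), $G$ is the whole cube. Both search distributions have full support and are at most twice the uniform distribution. If $\varepsilon=0.01$ and $4n\delta\le0.1$, then $\beta=0.97$, and Markov's inequality gives $m(x)\ge0.6$ on more than 90% of the cube. So on one fixed task, the demon can target any of those configurations and obtain either verdict in at most two runs in expectation.

**Selective training does not help.** Suppose a procedure draws $n$ candidates from $\nu$ and adaptively chooses which to train. On noiseless tasks it can be simulated by an $n$-trial reasoner that ignores some outcomes. Lemma 1 therefore applies, with $n$ counting candidates.

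## 5 Constructing Informative Defenses

**Theorem 2.** *Let $1\le\alpha\le\infty$.*

*(a) If $\gamma\le c/d$, or if $\alpha=\infty$ and $\gamma\le c/\sqrt d$, then $n^*\le Cd(d+\ln t)$.*

*(b) If $\alpha=\infty$ and $\gamma\le1$, then $n^*\le\exp(C\sqrt{d\ln d})\ln t$.*

*(c) For every $\gamma$, we have $n^*\le C\min\{t+d,\ 2^d(d+\ln t)\}$.*

The proof, in Appendix B, uses the following principle. It protects compound formulas as well as single verdicts.

**Lemma 2.** *Fix a task and a family $\mathcal C$. Suppose there is a labeling $g:X\to\{-1,1\}$ such that, for every $\nu\in\mathcal C$, a run gives some verdict opposite to $g$ with probability at most $1/(2t)$. Then the reasoner is $t$-non-deceptive.*

*Proof.* One of $\phi$ and $\neg\phi$ is false under $g$. Belief in that formula requires a log with a verdict opposite to $g$. If a strategy produces such a log with probability one using $T$ runs, then
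$$1\le\sum_{i\ge1}\frac{\mathbb P(T\ge i)}{2t}=\frac{\mathbb ET}{2t}.$$
Its expected time therefore exceeds $t$. ∎

**Voting.** Part (a) uses an abstaining ensemble, as in [1]. Each member needs $O(d)$ trials, too few to be much affected by a KL divergence of $c/d$ per trial. Theorem 1(a) shows that no defense with subexponential cost tolerates more than a constant factor more divergence, once the demon can afford a large enough constant number of runs.

**Weighting by a power of the error.** Part (b) modifies the abstaining weighted vote of Freund et al. [7]. We weight each hypothesis by a negative power of its regularized excess error. A bounded likelihood ratio changes excess errors by a bounded factor, so its effect on these weights is controlled.

**Exhaustive search or outspending.** Part (c) either tests configurations individually or demands a log that the demon cannot afford.

**To summarize:** for fixed finite $\alpha\ge1$ and $\gamma\ge C\alpha/d$, we have $n^*=\Theta(t)$ throughout $d\le t\le\exp(cd/\alpha^2)$. For $\alpha=\infty$ and $0<\gamma\le1$, the same holds throughout $d\le t\le\exp(c(\gamma^2d)^{1/3})$. In these ranges, the honest researcher must spend a constant fraction of the demon's budget.

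## 6 Conclusion and Practical Takeaways

For linear threshold models, consistency across seeds has polynomial cost. Consistency across search distributions can have exponential cost, even when their divergence tends to zero with the dimension. We draw three lessons.

- **Report how much a defense concludes.** The sublinear bound of [4] is compatible with our results because it contains the factor $e^{\gamma K/2}$ and permits abstaining everywhere.
- **Disclosure alone does not prevent deception.** Our reasoner sees the exact search distribution and every outcome in the run.
- **Agree on the search distribution when possible.** Exact agreement permits the voting defense. Approximate agreement can be insufficient.

Our bounds are asymptotic, and we have not optimized the constants. Cost counts trials, as in [4], and excludes the computation needed to analyze them. The hard distributions do not sample HPs independently of each other. The lower bounds do not cover procedures that freely choose configurations outside their sampled pool, or models that constrain the numerical size of the performance gap. These cases, and the exact exponent for order $\infty$, remain open here.

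## References

[1] E. Black, K. Leino, and M. Fredrikson. Selective ensembles for consistent predictions. *ICLR*, 2022.

[2] A. Blum, S. Hanneke, J. Qian, and H. Shao. Robust learning under clean-label attack. *COLT*, 2021.

[3] E. Edelman and S. Goel. Reliable abstention under adversarial injections: Tight lower bounds and new upper bounds. arXiv:2602.20111, 2026.

[4] A. F. Cooper, Y. Lu, J. Z. Forde, and C. De Sa. Hyperparameter optimization is deceiving us, and how to stop it. *NeurIPS*, 2021.

[5] C. Cortes, Y. Mansour, and M. Mohri. Learning bounds for importance weighting. *NeurIPS*, 2010.

[6] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[7] Y. Freund, Y. Mansour, and R. E. Schapire. Generalization bounds for averaged classifiers. *Annals of Statistics*, 2004.

[8] S. Goel, S. Hanneke, S. Moran, and A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.

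[9] S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel, and S. Moran. On optimal learning under targeted data poisoning. *NeurIPS*, 2022.

[10] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

[11] M. Hopkins, R. Impagliazzo, and C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.

[12] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 2014.

## A Section 4 Appendix: Bounding the Divergence

### A.1 The two-stage profile

For $0<\sigma\le1$ and $s\in\mathbb R$, define
$$a(s)=\min\{1,\max\{0,-s\}\},\qquad b(s)=\min\{1,\max\{\sigma,s\}\},$$
$$\chi(s)=b(s)^2\exp\big(-a(s)^2/\sigma^2\big).$$
The functions $a$ and $b$ are 1-Lipschitz. Differentiating on each piece shows that $\chi$ is 2-Lipschitz.

**Lemma 3.** *Let $1\le\alpha<\infty$, $p=\chi(s)$, $p'=\chi(s')$ and $\Delta=|s-s'|$. Then*
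$$\Gamma(p',p):=p'^{\,\alpha}p^{1-\alpha}-\alpha p'+(\alpha-1)p\ \le\ e\,\sigma^2\exp\big(27\alpha^2\Delta^2/\sigma^2\big).$$

*Proof.* Write $a,b$ for the values at $s$ and $a',b'$ for those at $s'$. Set
$$D=\frac\Delta\sigma,\qquad Y=\frac a\sigma,\qquad \Lambda=D(2+2Y+D),\qquad \omega=\frac{(1+D)\sigma}b.$$
We first bound
$$\lambda:=\ln\frac{p'}p=2\ln\frac{b'}b-\frac{a'^2-a^2}{\sigma^2}.$$

We have $b,b'\ge\sigma$ and $b\le b'+\Delta\le(1+D)b'$. Hence
$$\Big|\ln\frac{b'}b\Big|\le\frac\Delta{\min\{b,b'\}}\le D\min\{1,\omega\}.$$
The second term of $\lambda$ has absolute value at most $D(2Y+D)$. It vanishes unless $\min\{s,s'\}<0$. In that case $s<\Delta$, so $b\le\max\{\sigma,\Delta\}$ and $\omega\ge1$. In all cases,
$$|\lambda|\le\Lambda\min\{1,\omega\}.$$

Now $\Gamma=pF(\lambda)$, where $F(\lambda)=e^{\alpha\lambda}-\alpha e^\lambda+\alpha-1$. This function satisfies $F(0)=F'(0)=0$ and $F''(\lambda)\le\alpha^2e^{\alpha|\lambda|}$. Taylor's theorem gives
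$$\Gamma\le b^2e^{-Y^2}\,\omega^2\,\frac{(\alpha\Lambda)^2}2\,e^{\alpha\Lambda}\le\sigma^2(1+D)^2e^{2\alpha\Lambda-Y^2}\le\sigma^2e^{3\alpha\Lambda-Y^2}.$$
The last step uses $(1+D)^2\le e^{2D}\le e^\Lambda$. Finally, with $k=3\alpha$,
$$k\Lambda-Y^2=2kD+kD^2+(2kDY-Y^2)\le1+3k^2D^2.\qquad∎$$

### A.2 Proof of Theorem 1(a)

By monotonicity of $D_\alpha$, the case $1\le\alpha<2$ follows from $\alpha=2$ after adjusting constants. Assume $\alpha\ge2$ and set
$$\sigma=\frac{21\alpha}{\rho^2\sqrt d}.$$
If $\sigma>1$, then $d/\alpha^2<441/\rho^4$, and the claim follows from $n^*\ge1$ for small enough $c$. So assume $\sigma\le1$, which also gives $d\ge3/\rho^2$. Take
$$G=X,\qquad \psi(u)=\chi(|u|/\rho-2),\qquad \delta=2e^{-1/\sigma^2}.$$
Condition (P1) holds by construction. Hoeffding's inequality gives (P2):
$$U\{z:|r(x,z)|>\rho^2/4\}\le2e^{-d\rho^4/32}\le\delta.$$

Let $(w,x)$ and $(w^x,x)$ be regular. Write $p_z=\psi(u_z(w))$, $p'_z=\psi(u_z(w^x))$, $Z=Z_w$ and $Z'=Z_{w^x}$. By (1), the two arguments of $\chi$ differ by
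$$\Delta_z\le2|r(x,z)|/\rho^2.$$
It follows that
$$\frac{27\alpha^2\Delta_z^2}{\sigma^2}\le\frac{108}{441}\,d\,r(x,z)^2\le\frac{\langle x,z\rangle^2}{4d}.$$
Let $\zeta$ be an independent standard normal variable. Using $\cosh y\le e^{y^2/2}$,
$$\mathbb E_U\,e^{\langle x,z\rangle^2/(4d)}=\mathbb E_\zeta\,\mathbb E_U\,e^{\zeta\langle x,z\rangle/\sqrt{2d}}\le\mathbb E\,e^{\zeta^2/4}=\sqrt2.$$
Lemma 3 therefore gives
$$\mathbb E_U\Gamma(p'_z,p_z)\le e\sqrt2\,\sigma^2\le4\sigma^2.\tag{3}$$

It remains to normalize. Since $\chi$ is 2-Lipschitz and $\mathbb E_U|r(x,z)|\le1/\sqrt d$,
$$\alpha|Z-Z'|\le\frac{4\alpha}{\rho^2\sqrt d}=\frac{4\sigma}{21}\le\frac14.$$
Thus $S:=\alpha Z'-(\alpha-1)Z\ge Z-1/4\ge1/4$. Convexity of $y\mapsto y^\alpha$ gives $Z'^{\,\alpha}Z^{1-\alpha}\ge S$. By (3),
$$\exp\big((\alpha-1)D_\alpha(\mu_{w^x}\|\mu_w)\big)=\frac{S+\mathbb E_U\Gamma(p'_z,p_z)}{Z'^{\,\alpha}Z^{1-\alpha}}\le1+16\sigma^2.$$
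Consequently,
$$D_\alpha(\mu_{w^x}\|\mu_w)\le\frac{32\sigma^2}\alpha=\frac{32\cdot441}{\rho^4}\cdot\frac\alpha d.$$
Corollary 1 applies with $1/\delta=\frac12\exp\big(\rho^4d/(441\alpha^2)\big)$. ∎

### A.3 Proof of Theorem 1(b)

Set $L=(\gamma\rho^2\sqrt d/12)^{2/3}$. If $L<1$, the claim again follows from $n^*\ge1$. Assume $L\ge1$, which gives $d\ge3/\rho^2$. Let
$$M=\lceil e^L\rceil,\qquad \kappa=2\sqrt{(\ln M)/d}\le3\sqrt{L/d}.$$
The choice of $L$ gives
$$2L\kappa/\rho^2\le\gamma/2.\tag{4}$$
In particular, $\kappa\le\rho^2/4$.

Two independent uniform points of $X$ have $|r|>\kappa$ with probability at most $2e^{-d\kappa^2/2}=2/M^2$. A union bound over fewer than $M^2/2$ pairs gives $M$ points with all pairwise correlations at most $\kappa$ in absolute value. They are distinct because $\kappa<1$. Let $G$ be this set, and take
$$\psi(u)=\exp\big(-L\,a(|u|/\rho-2)\big),\qquad \delta=e^{-L}.$$
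Condition (P1) holds by construction. The only exceptional point in (P2) is $z=x$, which has mass $1/M\le\delta$.

Let $(w,x)$ be regular. Reflection leaves the unnormalized weight of $x$ unchanged because $\psi$ is even. By (1), every other score in $G$ moves by at most $2\kappa/\rho$. Since $\ln\psi$ is $(L/\rho)$-Lipschitz, (4) shows that each weight changes by a factor in $[e^{-\gamma/2},e^{\gamma/2}]$. The normalizing constant changes by a factor in the same interval. Hence $D_\infty(\mu_{w^x}\|\mu_w)\le\gamma$, and Corollary 1 applies with $1/\delta=e^L$. ∎

## B Section 5 Appendix: Proving the Defenses

Set $\delta_0=\min\{\varepsilon/2,1/(2t)\}$. For a fixed task, let
$$\mathrm{err}_\nu(h)=\mathbb P_{x\sim\nu}(h(x)\ne y),\qquad \mathcal E_\nu(h)=\mathrm{err}_\nu(h)-\mathrm{err}_\nu(f).$$
Then
$$\mathcal E_\nu(h)=\sum_{x:\,h(x)\ne f(x)}\nu(x)\big(2\mathbb P(y=f(x)\mid x)-1\big)\ge\tfrac13\,\nu(h\ne f).\tag{5}$$

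We use the VC inequality [6, Chapters 3–4]: for a class of VC dimension at most $d$ and $K$ independent examples, the expected maximum difference between empirical and true error is $O(\sqrt{d/K})$. The class $\mathcal T_d$ has VC dimension at most $d$. By (5), there is therefore $K=O(d)$ such that an empirical error minimizer $h$ on $K$ trials, with ties broken by a fixed rule, satisfies
$$\mathbb E\,\nu(h\ne f)\le\varepsilon/20.\tag{6}$$

### B.1 Proof of Theorem 2(a)

Split the log into $R=\lceil32\ln(2^{d+1}/\delta_0)\rceil$ groups of $K$ trials. Compute an empirical error minimizer $h_i$ on each group, and let $\widehat m=R^{-1}\sum_ih_i$. Give verdict $\operatorname{sign}\widehat m(x)$ if $|\widehat m(x)|>1/2$, and abstain otherwise. This uses $O(d(d+\ln t))$ trials.

Let $m_\nu(x)=\mathbb Eh_1(x)$ under search distribution $\nu$. By Hoeffding's inequality and a union bound,
$$\max_x|\widehat m(x)-m_\nu(x)|\le1/4\tag{7}$$
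except with probability at most $2^{d+1}e^{-R/32}\le\delta_0$.

**Informativeness.** By (6) and Markov's inequality, $f(x)m_\nu(x)>3/4$ outside a set of $\nu$-mass at most $0.4\varepsilon$. Under (7), the verdict is correct at every point outside that set. The total failure probability is at most $0.4\varepsilon+\delta_0\le\varepsilon$.

**Non-deception.** Fix $\mu\in\mathcal C$. Every $\nu\in\mathcal C$ has $D_1(\nu\|\mu)\le\gamma$. When $\alpha=\infty$ and $\gamma\le1$, we also have
$$D_1(\nu\|\mu)\le\mathbb E_\mu(\nu/\mu-1)^2\le(e^\gamma-1)^2\le4\gamma^2.$$
For small enough $c$, either hypothesis of part (a) thus gives $D_1(\nu\|\mu)\le1/(32K)$.

The outcome distribution at each $x$ is the same under both searches, so the KL divergence between the laws of a group is at most $1/32$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{D_1/2}$, gives $|m_\nu(x)-m_\mu(x)|\le1/4$ for all $x$. Under (7), every verdict other than $\bot$ therefore agrees with $g=\operatorname{sign}m_\mu$. Apply Lemma 2. ∎

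### B.2 Proof of Theorem 2(b)

Let $N=|\mathcal T_d|\le(2d^2+1)^d$, and set
$$k=\lceil\sqrt{\ln N}\rceil,\qquad \eta=\frac{\varepsilon}{4\cdot6^{4k}},\qquad Q=\Big(\frac{2N}\eta\Big)^{1/k},\qquad \theta=\frac\eta{12Q}.$$
Use $n=\lceil2\theta^{-2}\ln(2N/\delta_0)\rceil$ trials. Since $\ln(1/\theta)=O(k)$, this is at most $\exp(C\sqrt{d\ln d})\ln t$.

Let $\widehat{\mathcal E}(h)$ be the empirical error of $h$ minus the least empirical error in $\mathcal T_d$. Define
$$\widehat\Phi(x,y)=\sum_{h\in\mathcal T_d:\ h(x)=y}\big(\widehat{\mathcal E}(h)+2\theta\big)^{-k}.$$
Give verdict $y$ at $x$ if $\widehat\Phi(x,y)>6^{2k}\widehat\Phi(x,-y)$, and abstain if neither label qualifies. For the analysis, define $\Phi_\mu$ in the same way using $\mathcal E_\mu$.

By Hoeffding's inequality, with probability at least $1-\delta_0$, every empirical error is within $\theta/2$ of its mean. On this event, $|\widehat{\mathcal E}-\mathcal E_\nu|\le\theta$. If $\{\nu,\mu\}$ has $D_\infty$-diameter at most 1, then (5) shows that $\mathcal E_\nu$ and $\mathcal E_\mu$ are within a factor of 3. Hence $\widehat{\mathcal E}+2\theta$ and $\mathcal E_\mu+2\theta$ are within a factor of 6, and
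$$6^{-k}\Phi_\mu\le\widehat\Phi\le6^k\Phi_\mu.\tag{8}$$

**Non-deception.** Fix $\mu\in\mathcal C$, and let $g(x)$ maximize $\Phi_\mu(x,\cdot)$. Under (8), a verdict $y$ implies $\Phi_\mu(x,y)>\Phi_\mu(x,-y)$, so $y=g(x)$. Apply Lemma 2.

**Informativeness.** Let $\pi(h)$ be proportional to $(\mathcal E_\nu(h)+2\theta)^{-k}$. The true function has weight $(2\theta)^{-k}$, so $\pi\{h:\mathcal E_\nu(h)>2\theta Q\}\le NQ^{-k}$. By (5),
$$\mathbb E_{h\sim\pi}\,\nu(h\ne f)\le6\theta Q+NQ^{-k}=\eta.$$
By Markov's inequality, $\pi\{h:h(x)\ne f(x)\}<6^{-4k}/2$ outside a set of $\nu$-mass at most $\varepsilon/2$. At every point outside that set,
$$\Phi_\nu(x,f(x))>6^{4k}\Phi_\nu(x,-f(x)).$$
Applying (8) with $\mu=\nu$ shows that the verdict there is $f(x)$. The total failure probability is at most $\varepsilon/2+\delta_0\le\varepsilon$. ∎

### B.3 Proof of Theorem 2(c)

**Outspending.** Require $n=\max\{K,\lfloor t\rfloor+1\}$ trials, and output an empirical error minimizer on the first $K$. This is informative by (6). Any strategy that brings about belief in a non-tautology with probability one must complete a run, which takes more than $t$ time. A formula and its negation cannot both be tautologies, so the reasoner is $t$-non-deceptive.

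**Exhaustive search.** Let $k$ be the least odd integer with $k\ge18\ln(2^d/\delta_0)$, and take $n=\lceil2k2^d/\varepsilon\rceil$. At each configuration tried at least $k$ times, give the majority of its first $k$ outcomes. Abstain elsewhere.

By Hoeffding's inequality and a union bound, some verdict is opposite to $f$ with probability at most $2^de^{-k/18}\le\delta_0$. Lemma 2 applies with $g=f$.

Among $n+1$ draws from $\nu$, at most $k2^d$ have a value that occurs at most $k$ times. By exchangeability, a fresh configuration has been tried fewer than $k$ times with probability at most $k2^d/(n+1)\le\varepsilon/2$. The reasoner is therefore $\varepsilon$-informative, and $n=O(2^d(d+\ln t))$. ∎
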